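# A SHARP ANCHORING THRESHOLD FOR THE RESIDUALS OF A COMPOSITE ALGORITHM ON INCONSISTENT CONVEX SPLIT PROBLEMS

Claude

*Autonomous unpublished manuscript*

*We ask what Guan's composite Halpern–Mann algorithm does when its split variational inequality and split variational inclusion have no common solution. Suppose that the four subproblems are convex minimization problems with finite optimal values. Then their residuals converge strongly, even along unbounded iterates, whenever the anchor weights $\gamma_n$ are $O(1/n)$ or decrease to zero. The order $1/n$ cannot be enlarged: for every $\omega_n\to\infty$, we construct such a problem and weights $\gamma_n=O(\omega_n/n)$ which satisfy Guan's conditions and make the residuals unbounded. The example is infinite-dimensional and uses step sizes near the upper ends of the admissible ranges. Two applications to split feasibility are given.*

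**Keywords:** split variational inequality, split variational inclusion, inconsistent problem, Halpern iteration, gap vector

**MSC2020:** 47H05, 47H09, 47J25, 65K15, 90C25

## 1. Introduction

In what follows, $H_1,H_2$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is bounded and linear. We write $P_C$, $N_C$ and $\sigma_C$ for the projection, normal cone and support function of $C$. A mapping $f$ is $k$-inverse strongly monotone if $\langle fx-fy,x-y\rangle\ge k\|fx-fy\|^2$ for all $x,y$.

Let $f:H_1\to H_1$ and $g:H_2\to H_2$ be $k_1$- and $k_2$-inverse strongly monotone. The split variational inequality of Censor, Gibali and Reich [1] asks for $x$ with

$$0\in fx+N_C(x),\qquad 0\in g(Ax)+N_Q(Ax).\tag{1}$$

For maximal monotone operators $B_i$ on $H_i$, the split variational inclusion [2, 3] asks for $x$ with

$$0\in B_1x,\qquad 0\in B_2(Ax).\tag{2}$$

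Building on Zheng and Liou [4], Guan [5] treated (1) and (2) together. His algorithm composes projection steps with resolvents, pulls towards an anchor $u$ with weight $\gamma_n$, and ends with a Mann step. Assuming that a common solution exists, he obtains strong convergence for weights such that

$$\gamma_n\in(0,1),\qquad \gamma_n\to0,\qquad \sum_n\gamma_n=\infty,\qquad \frac{\gamma_n-\gamma_{n-1}}{\gamma_n}\to0.\tag{3}$$

Four conditions on one unknown may well be incompatible. The algorithm can still be run, and at each step it produces a residual for each condition. *Do these residuals converge, and does the choice of anchor weights matter?*

The closest earlier results concern iterations without an anchor. The gaps of alternating projections onto two sets converge [6], and compositions of two resolvents are analysed in [7]. Cyclic projections are asymptotically regular even when the sets do not meet [8], with explicit rates and extensions in [9, 10]. Alwadani, Bauschke, Revalski and Wang [11] define difference vectors for several sets through a dual problem, whether or not a cycle exists. These results do not describe the effect of an anchor, whose pull can be large when the iterates are unbounded.

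We answer the question for convex data with finite optimal values. Weights of order $O(1/n)$ give convergent residuals, however irregular they are, and so do weights decreasing to zero (Theorem 3.1). Our main result, Theorem 3.2, shows that (3) is not sufficient. For step sizes near their upper bounds, slowly varying weights which exceed $1/n$ by an arbitrarily slowly growing factor can make the residuals unbounded.

## 2. Preliminaries

We collect the known facts used below. The conjugate of a convex function $\varphi$ is denoted by $\varphi^*$.

**Lemma 2.1.** ([12, Chapter 4]) *If $f$ is $k$-inverse strongly monotone and $0<\alpha\le2k$, then $I-\alpha f$ is nonexpansive. If $U$ is nonexpansive, $\beta>0$ and $\beta\|A\|^2\le1$, then $I-\beta A^*(I-U)A$ is nonexpansive.*

**Lemma 2.2.** ([12, Chapters 15 and 18]) *Let $\varphi:H_1\to\mathbb R$ be convex with a $2$-Lipschitz gradient. Then $\varphi^*-\frac14\|\cdot\|^2$ is convex. If $\inf_C\varphi$ is finite, then $\varphi^*(v)+\sigma_C(-v)<\infty$ for some $v$.*

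**Lemma 2.3.** ([12, Chapters 22 and 25]) *Let $\Theta$ be a proper lower semicontinuous convex function on a Hilbert space. Let $M$ be bounded, linear and strongly monotone, and let $L$ be a closed subspace meeting $\operatorname{dom}\Theta$. Then exactly one $d^*\in L\cap\operatorname{dom}\Theta$ satisfies*

$$\Theta(d)-\Theta(d^*)+\langle Md^*,d-d^*\rangle\ge0,\qquad\forall d\in L.\tag{4}$$

**Lemma 2.4.** ([13]) *If $a_n\ge0$ and $a_{n+1}\le(1-\theta_n)a_n+\theta_nb_n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$ and $b_n\to0$, then $a_n\to0$.*

## 3. Main results

Put $J_i=(I+\mu_iB_i)^{-1}$. The algorithm of [5] is the following, with a misprint in its last line corrected.

**Algorithm 1.** Given $u,x_0\in H_1$, compute

$$\begin{cases}
u_n=J_2Ax_n,\quad v_n=P_Q(I-\alpha_2g)u_n,\quad z_n=x_n-\beta A^*(Ax_n-v_n),\\
w_n=\gamma_nu+(1-\gamma_n)z_n,\quad \tilde w_n=J_1w_n,\quad y_n=P_C(I-\alpha_1f)\tilde w_n,\\
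x_{n+1}=(1-\lambda_n)x_n+\lambda_ny_n.
\end{cases}$$

Its four residuals form the vector

$$r_n=(Ax_n-u_n,\ u_n-v_n,\ w_n-\tilde w_n,\ \tilde w_n-y_n).$$

We work under the following conditions:

(i) $0<\alpha_i\le2k_i$, $\mu_i>0$, $\beta>0$ and $\beta\|A\|^2<1$;

(ii) $0<\underline\lambda\le\lambda_n\le\bar\lambda<1$;

(iii) $\gamma_n\in[0,1)$ and $\gamma_n\to0$;

(iv) $f=\nabla\varphi_1$, $g=\nabla\varphi_2$ and $B_i=\partial h_i$ for proper lower semicontinuous convex functions, and $\inf_C\varphi_1$, $\inf_Q\varphi_2$, $\inf h_1$, $\inf h_2$ are finite.

No common solution is assumed. The number of steps that the iteration remembers is measured by

$$t_0=0,\qquad t_{n+1}=(1-\lambda_n\gamma_n)t_n+\lambda_n.$$

**Theorem 3.1.** *Assume (i)–(iv) and*

$$\sup_n\gamma_nt_n<\infty.\tag{5}$$

*Then $\{r_n\}$ converges strongly, and its limit does not depend on $u$, $x_0$, $\{\gamma_n\}$ or $\{\lambda_n\}$. Condition (5) holds if $\gamma_n=O(1/n)$, and also if $\{\gamma_n\}$ is nonincreasing.*

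*Proof.* We always have $t_n\le n$. For nonincreasing weights, induction gives $\gamma_nt_n\le1$. This proves the last assertion. Below, $\lesssim$ hides constants depending only on $A,\beta,\underline\lambda,\bar\lambda$.

**Step 1. A dual description of the unanchored map.** Put

$$Z=I-\beta A^*\big(I-P_Q(I-\alpha_2g)J_2\big)A,\qquad V=P_C(I-\alpha_1f)J_1,\qquad F=I-VZ.$$

By Lemma 2.1, $Z$, $V$ and $I-\lambda_nF$ are nonexpansive. Let $d(x)=(d_1,\dots,d_6)$ list the displacements of the six elementary maps:

$$\begin{aligned}
d_1&=(I-J_2)Ax,& d_2&=\alpha_2g(J_2Ax),& d_3&=(I-P_Q)(Ax-d_1-d_2),\\
d_4&=(I-J_1)Zx,& d_5&=\alpha_1f(J_1Zx),& d_6&=(I-P_C)(Zx-d_4-d_5).
\end{aligned}$$

This is a Lipschitz map into $K=H_2^3\times H_1^3$. In the inner product of $K$, we give the first three factors the weight $\beta$. For $d\in K$, write $s=d_1+d_2+d_3$ and $s'=d_4+d_5+d_6$, and define

$$Ex=(Ax,Ax,Ax,x,x,x),$$
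$$Md=\big(d_1,\ d_1+\tfrac12d_2,\ s,\ \beta A^*s+d_4,\ \beta A^*s+d_4+\tfrac12d_5,\ \beta A^*s+s'\big),$$
$$\begin{aligned}\Theta(d)={}&\beta\big[(\mu_2h_2)^*(d_1)+(\alpha_2\varphi_2)^*(d_2)-\tfrac14\|d_2\|^2+\sigma_Q(d_3)\big]\\&+(\mu_1h_1)^*(d_4)+(\alpha_1\varphi_1)^*(d_5)-\tfrac14\|d_5\|^2+\sigma_C(d_6).\end{aligned}$$

Then $E^*d=\beta A^*s+s'$, and $\Theta$ is convex by Lemma 2.2. Inverting the subdifferential relation in each coordinate gives

$$Fx=E^*d(x),\qquad \xi(x):=Ex-Md(x)\in\partial\Theta(d(x)).\tag{6}$$

Expanding the inner product, we find

$$2\langle Md,d\rangle=\|E^*d\|^2+\beta\big(\|s\|^2-\beta\|A^*s\|^2+\|d_1\|^2+\|d_3\|^2\big)+\|d_4\|^2+\|d_6\|^2.$$

The vector $d$ is a bounded linear function of $E^*d,s,d_1,d_3,d_4,d_6$. Hence (i) and (ii) provide $c>0$ such that

$$\langle Md,d\rangle\ge\tfrac{\bar\lambda}2\|E^*d\|^2+c\|d\|^2.\tag{7}$$

By (6) and the monotonicity of $\partial\Theta$,

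$$\langle Fx-Fp,x-p\rangle\ge\langle M(d(x)-d(p)),d(x)-d(p)\rangle\ge c\|d(x)-d(p)\|^2.\tag{8}$$

**Step 2. The limit.** By (iv) and Lemma 2.2, $\Theta$ is finite at some point $(0,v',-v',0,v,-v)$ of $\ker E^*$. Let $d^*$ solve (4) with $L=\ker E^*$. This definition is modelled on [11].

For $\tau>0$, let $p_\tau$ be the fixed point of the contraction $\frac{\tau}{1+\tau}VZ$, so that $Fp_\tau=-p_\tau/\tau$. Put $d_\tau=d(p_\tau)$. Testing (6) at $d^*$ gives

$$\frac{\|p_\tau\|^2}\tau+c\|d_\tau-d^*\|^2\le\Theta(d^*)-\Theta(d_\tau)-\langle Md^*,d_\tau-d^*\rangle.$$

Since $\Theta$ has a continuous affine minorant, the left side is bounded. Thus $E^*d_\tau\to0$ as $\tau\to\infty$, and all weak cluster points of $d_\tau$ lie in $\ker E^*$. By (4) and weak lower semicontinuity, the upper limit of the right side is at most zero. Therefore

$$d(p_\tau)\to d^*,\qquad\|p_\tau\|=\tau\|Fp_\tau\|=o(\sqrt\tau).\tag{9}$$

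**Step 3. A smoothing estimate.** Let $a_{k+1}=a_k-\lambda_kFa_k$, with any $\lambda_k$ as in (ii). We show that there is $c_0\ge1$ such that

$$\|Fa_\ell\|\le c_0\big(\|a_0-p\|/\ell+\|Fp\|\big),\qquad\forall p\in H_1,\ \ell\ge1.\tag{10}$$

This is a discrete, nonsymmetric analogue of Brézis' estimate for gradient flows [14, Chapter III].

Put $D=\|a_0-p\|+\ell\|Fp\|$. Nonexpansiveness gives $\|a_k-p\|\le D$ for $k\le\ell$. Set $\delta_k=d(a_k)-d(p)$, $\delta_k'=\delta_{k+1}-\delta_k$ and

$$\Psi_k=\Theta^*(\xi(a_k))-\Theta^*(\xi(p))-\langle d(p),\xi(a_k)-\xi(p)\rangle.$$

By (6), $0\le\Psi_k\le\langle E^*\delta_k,a_k-p\rangle-\langle M\delta_k,\delta_k\rangle$. With (7), this yields

$$\|a_k-p-\lambda_kE^*\delta_k\|^2\le\|a_k-p\|^2-2\lambda_k(\Psi_k+c\|\delta_k\|^2).$$

The vector on the left differs from $a_{k+1}-p$ by $\lambda_kFp$. Hence $\|a_{k+1}-p\|^2$ exceeds the left side by at most $3D\|Fp\|$. Summing, we obtain

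$$\sum_{k=0}^{\ell}(\Psi_k+\|\delta_k\|^2)\lesssim D^2.\tag{11}$$

Next, (7) and (8), applied to $a_{k+1}$ and $a_k$, give

$$\|Fa_{k+1}\|^2+2c\|\delta'_k\|^2\le\|Fa_k\|^2.\tag{12}$$

Convexity gives $\Psi_{k+1}-\Psi_k\le-\lambda_k\langle E^*\delta_{k+1},Fa_k\rangle-\langle\delta_{k+1},M\delta_k'\rangle$. Here $Fa_k=Fa_{k+1}-E^*\delta_k'$ and $E^*\delta_{k+1}=Fa_{k+1}-Fp$, so

$$\tfrac{\underline\lambda}{2}\|Fa_{k+1}\|^2+\Psi_{k+1}-\Psi_k\lesssim\|Fp\|^2+\|\delta_{k+1}\|\|\delta_k'\|.\tag{13}$$

Let $W=\sum_{k<\ell}k^2\|\delta_k'\|^2$. Multiply (12) by $k^2$ and (13) by $k+1$, and sum over $k<\ell$. By (11) and the Cauchy–Schwarz inequality,

$$\ell^2\|Fa_\ell\|^2+2cW\le2\sum_{k=1}^{\ell}k\|Fa_k\|^2\lesssim D^2+D\sqrt W.$$

Absorbing the last term proves (10).

**Step 4. Errors without regularity.** Fix an integer $b\ge16c_0^2$ and let $\ell=b^J$. Suppose that $x_{k+1}=x_k-\lambda_kFx_k+e_k$, with $\|e_k\|\le\bar e$ for $n-\ell\le k<n$. We show that

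$$\|d(x_n)-d(p)\|\lesssim\sqrt\ell\,\big(\|x_{n-\ell}-p\|/\ell+\|Fp\|+\bar e\big),\qquad\forall p\in H_1.\tag{14}$$

Put $\ell_j=b^{J-j}$ and $p^0=p$. For $j<J$, obtain $p^{j+1}$ by running the error-free iteration from $x_{n-\ell_j}$ until time $n-\ell_{j+1}$. Let $m_j=\|x_{n-\ell_j}-p^j\|/\ell_j+\|Fp^j\|$. By (10) and nonexpansiveness,

$$\|Fp^{j+1}\|\le2c_0m_j,\qquad\|p^{j+1}-p^j\|\le\ell_jm_j,\qquad\|x_{n-\ell_{j+1}}-p^{j+1}\|\le\ell_j\bar e.$$

It follows that

$$\sqrt{\ell_{j+1}}\,m_{j+1}\le\tfrac12\sqrt{\ell_j}\,m_j+\sqrt{b\ell_j}\,\bar e,\qquad\text{so}\qquad\sum_{j\le J}\sqrt{\ell_j}\,m_j\lesssim\sqrt\ell\,(m_0+\bar e).$$

By (8), $\|d(p^{j+1})-d(p^j)\|\lesssim\sqrt{\ell_j}\,m_j$. Also $\|x_n-p^J\|\le m_J+\bar e$, and $d$ is Lipschitz. The triangle inequality now gives (14).

**Step 5. The anchor.** For Algorithm 1 and any $p$,

$$\|y_n-p\|\le(1-\gamma_n)\|x_n-p\|+\gamma_n\|u-Zp\|+\|Fp\|.$$

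By induction,

$$\|x_n-p\|\le\max\{\|x_0-p\|,\|u-Zp\|\}+t_n\|Fp\|.\tag{15}$$

For fixed $N$, we have $t_n\ge N\underline\lambda\prod_{k=n-N}^{n-1}(1-\gamma_k)$, so $t_n\to\infty$. Taking $p=p_{t_n}$ in (15) gives $\|x_n\|=o(\sqrt{t_n})$.

Let $c_1=1+\sup_k\gamma_kt_k$, so that $|t_{k+1}-t_k|\le c_1$. For large $n$, let $\ell$ be the largest power of $b$ not exceeding $t_n/(2c_1)$. Then $t_n/2\le t_k\le3t_n/2$ for $n-\ell\le k\le n$. Uniformly in these $k$, we have $\|x_k\|=o(\sqrt{t_n})$, and the errors $e_k=\lambda_k(Vw_k-Vz_k)$ satisfy

$$\|e_k\|\le\|w_k-z_k\|=\gamma_k\|z_k-u\|=o(1/\sqrt{t_n}).$$

Apply (14) with $p=p_{t_n}$. By (9), $d(x_n)\to d^*$. Since $w_n-z_n\to0$, we conclude that

$$r_n\to(d_1^*,\ d_2^*+d_3^*,\ d_4^*,\ d_5^*+d_6^*).\qquad\blacksquare$$

**Theorem 3.2.** *There is $\varepsilon_0>0$ with the following property. Let $\alpha_1,\alpha_2\in[2-\varepsilon_0,2]$ and $\beta\in[1-\varepsilon_0,1)$. Let $\{\lambda_n\}$ satisfy (ii), and let $1\le\omega_n\to\infty$. Then there exist data in $H_1=H_2=\ell^2$ and weights $\{\gamma_n\}$ such that:*

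*(a) $A=I$, $Q=H_2$, $B_1=B_2=0$, the maps $f,g$ are affine, and (i)–(iv) hold with $k_1=k_2=1$;*

*(b) each of the four conditions in (1) and (2), taken alone, has a solution;*

*(c) the weights satisfy (3), and $n\gamma_n\le\omega_n$ for all $n$;*

*(d) Algorithm 1 with $u=x_0=0$ gives $\limsup_n\|r_n\|=\infty$.*

*Proof.* We first build a finite-dimensional flow in which a burst of anchoring amplifies a small residual. We then realize such flows as blocks of the algorithm and trigger them one after another.

**Step 1. A burst.** We show that there is a constant $\kappa_0$ such that, for every $D\ge1$, one can find:

- a polytope $S\ni0$ in a Euclidean space $\mathcal X$, and a linear bijection $\zeta:\mathcal X\to\mathbb R^{m+1}$;
- a skew matrix $\Omega$ with $\|\Omega\|\le\kappa_0$, and a vector $b$ with $\|b\|\le1/D$;
- a piecewise smooth function $\gamma\ge0$ and a continuous piecewise smooth curve $X$ in $S$, both on a compact interval, with $X$ running from $X_{\rm in}$ to $X_{\rm out}$.

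With $\mathcal GX=\zeta^*((I+\Omega)\zeta X-b)$, these objects will satisfy

$$-\mathcal GX_{\rm in}\in N_S(X_{\rm in}),\qquad \mathbf n:=-(\dot X+\gamma X+\mathcal GX)\in N_S(X),\qquad\|\zeta X_{\rm out}\|\ge D.\tag{16}$$

As in convex interpolation [15], we prescribe the curve and take a convex hull. Put $\rho=258/257$, $\eta=10^{-5}$ and

$$\bar G=\begin{pmatrix}256&32&-6\\32&16&2\\-6&2&1\end{pmatrix},\qquad\bar q=(1,1,259),\qquad\bar\Delta=(1,10^{-3},10^{-3}).$$

The leading minors of $\bar G$ are $256$, $3072$ and $704$, so $\bar G$ is positive definite.

Let $m=3N$. An index $i=3j+a$, with $0\le j<N$ and $a\in\{1,2,3\}$, is said to belong to *round* $j$. For such $i$, and for $0\le l\le m$, put

$$\Delta_i=\bar\Delta_a,\qquad q_i=\rho^j\bar q_a,\qquad\mathcal E_i=\rho^j\bar G_{aa}+q_i\Delta_i,\qquad\nu_l=1+\sum_{k\le l}\Delta_k.$$

Given $N$, we choose $\Lambda$ large, then $\delta>0$ small, and then $R$ large. Take vectors $U_1,\dots,U_m$ such that, for $i=3j+a$,

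$$\langle U_i,U_{3j+a'}\rangle=\delta^j\rho^j\bar G_{aa'},\qquad\langle U_i,U_k\rangle=-\Lambda\delta^j\quad(k\le3j).$$

After each $U_i$ is divided by $\delta^{j/2}$, the off-diagonal blocks of this Gram matrix tend to zero with $\delta$. For small $\delta$, such vectors therefore exist and are linearly independent.

Let $Y_0$ be orthogonal to them, with $\|Y_0\|^2=R$, and put $Y_l=Y_0+\sum_{k\le l}U_k$. Let $\mathcal X$ be the span of the $Y_l$, and let

$$S=\operatorname{conv}\{0,\ Y_0/\nu_0,\ \dots,\ Y_m/\nu_m\}.$$

With $\mathbf e_0,\dots,\mathbf e_m$ the standard basis, define $\zeta$, $b$ and the skew matrix $\Omega$ by

$$\zeta Y_l=\sqrt\eta\,\rho^{l/6}\mathbf e_l,\qquad\langle b,\zeta Y_l\rangle=300,\qquad\langle\Omega\zeta Y_i,\zeta Y_l\rangle=-\mathcal E_{i+1}\quad(i<l).$$

Since $|\Omega_{il}|\le257\eta^{-1}\rho^{-|i-l|/6}$, the row and column sums give $\|\Omega\|\le\kappa_0$, with $\kappa_0$ independent of $N$. The norm of $b$ is also bounded independently of $N$.

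Put $X_{\rm in}=Y_0$. The functional $\langle-\mathcal GY_0,\cdot\rangle$ equals $300-\eta$ at $Y_0$, and it is at most $557/2$ at the other vertices. This gives the first relation in (16).

The curve visits the points $Y_l/\nu_l$ in order. On its $i$th piece, with $i$ in round $j$, let $\sigma$ increase linearly from $0$ to $1$ in time $\delta^j$, and put

$$Y=(1-\sigma)Y_{i-1}+\sigma Y_i,\quad\nu=(1-\sigma)\nu_{i-1}+\sigma\nu_i,\quad X=\frac Y\nu,\quad\gamma=\frac{\dot\nu}\nu+\frac\theta R.$$

The function $\theta$ is chosen below. Writing $G_{ik}=\delta^{-j}\langle U_i,U_k\rangle$, we have

$$\nu\langle\mathbf n,Y_l\rangle=300\nu+\psi_l-\theta\frac{\langle Y,Y_l\rangle}R,\qquad\psi_l:=-\langle(I+\Omega)\zeta Y,\zeta Y_l\rangle-\sum_{k\le l}G_{ik}.\tag{17}$$

The numbers $\psi_l$ do not depend on $R$. Put $q=(\psi_i-\psi_{i-1})/\Delta_i$. We claim that, for all $\sigma\in[0,1]$,

$$q>0,\qquad \chi_l:=\psi_l-\psi_i-q(\nu_l-\nu_i)<0\quad(l\ne i-1,i).\tag{18}$$

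First omit the identity from $I+\Omega$ in (17). Then $q=q_i$, and with $S_{ik}=G_{ik}+q_i\Delta_k$,

$$\chi_l=\sigma\mathcal E_{i+1}-\sum_{k=i+1}^lS_{ik}\quad(l>i),\qquad\chi_l=\sigma\mathcal E_i-\mathcal E_{l+1}+\sum_{k=l+1}^{i-1}S_{ik}\quad(l<i-1).$$

Within round $j$, we have $\mathcal E_i=S_{ii}$ and

$$(S_{ik})=\rho^j\begin{pmatrix}257&32.001&-5.999\\33&16.001&2.001\\253&2.259&1.259\end{pmatrix}.$$

For $k$ in a later round, $G_{ik}=O(\Lambda\delta)$. Each $\chi_l$ is largest at $\sigma=1$, where the values are as follows. The last column is absent in the final round.

| $(i-3j,\ l-3j)$ | $(1,2)$ | $(1,3)$ | $(2,0)$ | $(2,3)$ | $(3,0)$ | $(3,1)$ | $(3,4)$ |
|---|---|---|---|---|---|---|---|
| $\rho^{-j}\chi_l$ | $-16$ | $-10.001$ | $-207.999$ | $-0.742$ | $-0.482$ | $-12.483$ | $-1+O(\Lambda\delta)$ |

Restoring the identity affects only $\psi_{i-1}$ and $\psi_i$, lowering each by at most $2\eta\rho^j$. It changes $q$ by at most $0.02\rho^j$ and each table entry by at most $0.03$. Hence $q\ge0.9$, and the entries remain negative when $\Lambda\delta$ is small.

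Two ranges of $l$ remain. If $l<3j$, the sum defining $\chi_l$ contains a term $G_{ik}=-\Lambda$, so $\chi_l<0$ once $\Lambda$ is large in terms of $N$. If $l>\max\{i+1,3j+3\}$, then $\chi_l-\chi_{l-1}=-G_{il}-q\Delta_l<0$ for small $\delta$. This proves (18).

Now determine $\theta$ and $q'$ from the two linear equations

$$\nu\langle\mathbf n,Y_l\rangle=q'\nu_l,\qquad l=i-1,\ i.$$

As $R\to\infty$, we have $\langle Y,Y_l\rangle/R\to1$, and the determinant tends to $\pm\Delta_i$. For large $R$, the solution is therefore smooth in $\sigma$. Uniformly in $\sigma$, the function $\theta$ stays bounded, $q'\to q$, and $\nu\langle\mathbf n,Y_l\rangle-q'\nu_l\to\chi_l$.

Thus, for large $R$, we have $\gamma>0$. Moreover, (18) shows that $\langle\mathbf n,\cdot\rangle$ attains its maximum $q'/\nu>0$ over $S$ on the segment containing $X$. This is the second relation in (16).

Finally,

$$\|\zeta X_{\rm out}\|=\frac{\sqrt\eta\,\rho^{N/2}}{1+1.002N}\to\infty\qquad(N\to\infty).$$

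Multiplying $S$, $X$ and $b$ by one positive factor preserves both inclusions. For large $N$, we can therefore arrange $\|b\|\le1/D$ and $\|\zeta X_{\rm out}\|\ge D$.

**Step 2. Realization by convex data.** Let $P_1,P_2$ be the orthogonal projections of $\mathbb R^2$ onto two lines through the origin at an angle $\vartheta$, where $\cot\vartheta>\kappa_0$. Put

$$F_0=I-(I-\alpha_1P_1)(I-\beta\alpha_2P_2).$$

At $(\alpha_1,\alpha_2,\beta)=(2,2,1)$, the product is a rotation through $2\vartheta$. The symmetric part of $F_0$ is then $(1-\cos2\vartheta)I$, and its skew part has norm $\sin2\vartheta$. By continuity, if $\varepsilon_0$ is small, there is a basis $o_1,o_2$ with

$$\langle F_0o_1,o_1\rangle=\langle F_0o_2,o_2\rangle=1,\qquad\langle F_0o_1,o_2\rangle=-\langle F_0o_2,o_1\rangle=\kappa\ge\kappa_0.$$

Let $2\times2$ matrices act on the second factor of $\mathcal Y=\mathbb R^{2m+2}\otimes\mathbb R^2$. With $W=-\Omega/\kappa$, define

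$$\pi_1v=\tfrac1{\sqrt2}(v,0),\qquad\pi_2v=\tfrac1{\sqrt2}\big(Wv,(I-W^*W)^{1/2}v\big),\qquad\iota v=\pi_1v\otimes o_1+\pi_2v\otimes o_2.$$

Direct expansion gives $\iota^*F_0\iota=I+\Omega$. We also have $\pi_1v\perp\pi_2v$. So, for $y\in\mathbb R^2\setminus\{0\}$, the map $\iota_y=\langle y,o_1\rangle\pi_1+\langle y,o_2\rangle\pi_2$ is an isometry times a positive factor independent of $D$.

Let $e$ be a unit vector in the range of $P_2$, and let $y=\beta\alpha_2(I-\alpha_1P_1)e\neq0$. Choose $\xi$ with $\iota_y^*\xi=b$ and $\|\xi\|=O(1/D)$. On $\mathcal H_D=\mathcal X\times\mathcal Y$, define

$$f(x',x'')=(0,P_1x''),\qquad g(x',x'')=(0,P_2(x''-\xi\otimes e)).$$

Each is the gradient of half the squared distance to an affine subspace, and hence is $1$-inverse strongly monotone. For a small $\varepsilon>0$, put

$$\mathcal IX=\big(\varepsilon^{-1/2}(I-\varepsilon\zeta^*\iota^*\iota\zeta)^{1/2}X,\ \iota\zeta X\big),\qquad C_D=\mathcal I(S).$$

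Since $\sqrt\varepsilon\,\mathcal I$ is an isometry, $P_{C_D}=\mathcal IP_S(\varepsilon\mathcal I^*\,\cdot)$. Take $A,Q,B_i$ as in (a), and $u=x_0=0$. Algorithm 1 then gives $x_n=\mathcal IX_n$, where $X_n\in S$ and

$$X_{n+1}=(1-\lambda_n)X_n+\lambda_nP_S\big[(1-\gamma_n)(X_n-\varepsilon\mathcal GX_n)\big].\tag{19}$$

Its second residual satisfies

$$\|u_n-v_n\|=\alpha_2\|g(x_n)\|=\alpha_2\|\iota_e\zeta X_n-\xi\|.\tag{20}$$

**Step 3. The iterates follow the burst.** Shift the burst to an interval $[s_0,s_1]$ with $s_0>2$. On $[0,s_0)$, put $X=X_{\rm in}$ and $\gamma=0$. By (16), $\mathbf n\in N_S(X)$ holds on every piece. Let $\Sigma_n=\sum_{k<n}\lambda_k$, let $I_D=\{n:1\le\varepsilon\Sigma_n\le s_1\}$, and let $n_D=\max I_D$.

Write $s=\varepsilon\Sigma_n$. If $[s,s+\varepsilon]$ lies inside one piece, then

$$(1-\varepsilon\gamma(s))\big(X(s)-\varepsilon\mathcal GX(s)\big)=X(s+\varepsilon)+\varepsilon\mathbf n(s+\varepsilon)+O(\varepsilon^2).$$

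The projection of this point onto $S$ is $X(s+\varepsilon)+O(\varepsilon^2)$. So the points $X(\varepsilon\Sigma_n)$ satisfy (19), with weights $\varepsilon\gamma(\varepsilon\Sigma_n)$, up to an error $O(\varepsilon^2)$. The remaining steps are bounded in number and have error $O(\varepsilon)$.

The map $\mathcal G$ is affine and strongly monotone. Hence, for some $c_2>0$ and all small $\varepsilon$, step (19) is a contraction with factor $1-c_2\varepsilon\lambda_n$. Summing the errors over $I_D$ gives

$$\|X_{n_D}-X_{\rm out}\|\le e^{-c_2(s_0-2)}\operatorname{diam}S+c_3\sum_{n\in I_D}|\gamma_n-\varepsilon\gamma(\varepsilon\Sigma_n)|+O(\varepsilon).\tag{21}$$

Here $c_2,c_3$ are independent of $s_0$ and $\varepsilon$, and the weights before $I_D$ are arbitrary.

**Step 4. The weights.** For $D=1,2,\dots$ in turn, make three choices. First choose $s_0$ large. Next choose a Lipschitz function $\tilde\gamma_D\ge0$, supported in $[s_0,s_1]$ and close to $\gamma$ in $L^1$. Then choose $\varepsilon=\varepsilon_D$ so small that $I_D$ lies beyond all earlier windows and the requirements below hold. Define

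$$\gamma_n=\gamma_n^0+\sum_D\varepsilon_D\tilde\gamma_D(\varepsilon_D\Sigma_n),\qquad\gamma_n^0=\frac1{(n+3)\log(n+3)}.$$

On $I_D$, we have $1/\varepsilon\le n\le s_1/(\underline\lambda\varepsilon)$, so $\sum_{n\in I_D}\gamma_n^0\to0$ as $\varepsilon\to0$. The sum in (21) is therefore at most $\|\tilde\gamma_D-\gamma\|_{L^1}/\underline\lambda+o(1)$. The three choices can thus ensure

$$\|\zeta X_{n_D}\|\ge D-1.\tag{22}$$

For fixed $D$, the added term is $O(\varepsilon)$ and its increments are $O(\varepsilon^2)$. On $I_D$, the term $\gamma_n^0$ has order $\varepsilon/\log(1/\varepsilon)$. For small $\varepsilon_D$, the added term is therefore at most $1/(D+2)$, and its increments are at most $\gamma_n^0/D$ in absolute value. Since $\{\gamma_n^0\}$ satisfies (3), so does $\{\gamma_n\}$.

On $I_D$, the product $n\gamma_n$ is bounded independently of $\varepsilon$, while $\min_{I_D}\omega_n\to\infty$ as $\varepsilon\to0$. Outside the windows, $n\gamma_n\le1$. So (c) holds when the $\varepsilon_D$ are small enough.

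Finally, let $H_1=H_2=\bigoplus_D\mathcal H_D$, and let $C$ consist of the points whose blocks lie in the sets $C_D$. Let $f$ and $g$ act blockwise. The offsets $\xi\otimes e$ are square summable, so $g$ is well defined and has a zero. Also $0\in C$ and $f(0)=0$. This gives (a) and (b).

Since $0\in C_D$ for all $D$, the projection $P_C$ acts blockwise, and so does Algorithm 1. Now (20) and (22) give (d). $\blacksquare$

**Remark 3.1.** *The two theorems relate to [5] as follows.*

*(i) For convex data, Theorem 3.1 replaces the existence of a common solution by the finiteness of four separate infima. Its conclusion concerns the residuals, since the iterates may be unbounded.*

*(ii) The problem in Theorem 3.2 has no common solution, because otherwise (15) would bound the iterates. On this same problem, every nonincreasing null sequence of weights gives convergent residuals. The divergence is therefore caused by the weights.*

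*(iii) The effect is reminiscent of the failure of maximal regularity for non-autonomous forms [16]. In the present example the operators are fixed, and the effect is produced by varying one scalar weight.*

## 4. Application

We turn to split feasibility. Let $C'\subseteq H_1$ and $Q'\subseteq H_2$ be nonempty closed convex sets, and take $f=0$, $g=0$, $B_1=N_{C'}$ and $B_2=N_{Q'}$. Condition (iv) then holds automatically. We measure infeasibility by

$$\varrho(x)=\operatorname{dist}^2(x,C)+\operatorname{dist}^2(x,C')+\beta\operatorname{dist}^2(Ax,Q)+\beta\operatorname{dist}^2(Ax,Q').$$

**Theorem 4.1.** *For these data, conditions (i)–(iii) and (5) imply $\limsup_n\varrho(x_n)\le12\inf\varrho$. In particular, $\varrho(x_n)\to0$ whenever $\inf\varrho=0$, even if the infimum is not attained.*

*Proof.* Here $\Theta$ is the support function of $\mathbf S=Q'\times H_2\times Q\times C'\times H_1\times C$ in $K$, and $\varrho(x)=\operatorname{dist}^2(Ex,\mathbf S)$. Since $d_2^*=d_5^*=0$, the identity preceding (7) gives $\|d^*\|^2\le2\langle Md^*,d^*\rangle$. By (4) with $d=0$, and because $E^*d^*=0$,

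$$\tfrac12\|d^*\|^2\le-\Theta(d^*)\le\langle d^*,Ex-P_{\mathbf S}Ex\rangle\le\|d^*\|\sqrt{\varrho(x)},\qquad\forall x\in H_1.$$

Hence $\|d^*\|^2\le4\inf\varrho$. By (6), $Ex_n-Md(x_n)\in\mathbf S$. The coordinates $1,3,4,6$ of $Md^*$ are $d_1^*$, $d_1^*+d_3^*$, $-d_6^*$ and $0$. As $d(x_n)\to d^*$, we get $\limsup_n\varrho(x_n)\le3\|d^*\|^2$. $\blacksquare$

With only one set in each space, the unanchored map is a projected gradient step, and (5) is no longer needed.

**Theorem 4.2.** *Let $C'=H_1$, $Q'=H_2$ and $x_0\in C$. Assume (i)–(iii) and $\sum\gamma_n=\infty$. Then $Ax_n-P_QAx_n$ converges strongly to the element of least norm in $\overline{A(C)-Q}$.*

*Proof.* The function $h=\frac12\operatorname{dist}^2(A\,\cdot,Q)$ is convex with a $1/\beta$-Lipschitz gradient, and $z_n=x_n-\beta\nabla h(x_n)$. All $x_n$ lie in $C$. Fix $p\in C$ and put $e_n=y_n-(1-\gamma_n)x_n-\gamma_np$. The projection inequality, tested at $y_n-e_n\in C$, gives

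$$\|e_n\|^2+(1-\gamma_n)\beta\langle\nabla h(x_n),e_n\rangle\le\gamma_n\langle u-p,e_n\rangle.$$

By convexity and the descent inequality,

$$h(y_n)\le(1-\gamma_n)h\Big(x_n+\frac{e_n}{1-\gamma_n}\Big)+\gamma_nh(p)\le(1-\gamma_n)h(x_n)+\gamma_nh(p)+\frac{\gamma_n^2\|u-p\|^2}{2\beta(1-\gamma_n)}.$$

Also $h(x_{n+1})\le(1-\lambda_n)h(x_n)+\lambda_nh(y_n)$. Lemma 2.4, applied to the positive part of $h(x_n)-h(p)$, gives $\limsup_nh(x_n)\le h(p)$.

Since $p$ is arbitrary, $\{Ax_n-P_QAx_n\}$ is a minimizing sequence for the norm on the closed convex set $\overline{A(C)-Q}$. Such a sequence converges strongly to the element of least norm. $\blacksquare$

## 5. Conclusions

For convex data with finite optimal values, the residuals of the composite algorithm converge under (5), whether or not a common solution exists. Over the full admissible range of step sizes, $O(1/n)$ is the exact order of magnitude that guarantees convergence without further conditions on the anchor weights. The slow-variation conditions (3) do not raise this threshold. We have not determined whether the divergence can also occur in finite dimension or with small step sizes.
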